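\documentclass{article}

\usepackage{amsmath,amsfonts,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\CD}{\mathcal{D}}
\newcommand{\CL}{\mathcal{L}}
\newcommand{\CQ}{\mathcal{Q}}
\newcommand{\CU}{\mathcal{U}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\MVM}{\mathrm{MVM}}
\let\eps=\varepsilon
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{The Maximum Likelihood Threshold of the \\ Multivariate von Mises Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  Angular data in bioinformatics are often modelled by the multivariate
  von Mises, or sine, distribution.  This distribution is regarded as
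  the analogue on the torus of the normal distribution, and has the same
  number of parameters.  For the normal distribution in dimension $p$,
  the maximum likelihood estimator exists only if the sample size $n$
  exceeds $p$.  In this article we show that the von Mises distribution
  needs only about $2\sqrt p$ observations.  More precisely, for
  $p\geq18$ the estimator exists for almost every sample if and only if
  $n(n+1)>4p$; when the mean is known, the condition is $n(n+1)>2p$.
  Equivalently, we determine how many global modes of the distribution
  can be positioned freely.  We also show that non-existence is typical
  for independent, highly concentrated angles once $p$ exceeds a
  constant multiple of $n^2$, whereas for low concentration a sample
  size of order $\log p$ is typically sufficient.
\end{abstract}


\section{Introduction}

Many data sets in the life sciences consist of angles.  The shape of a
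protein is recorded as a list of dihedral angles, and recordings of
brain activity give one phase angle per electrode \citep{Klein20}.  When
a whole molecule or a large array of electrodes is modelled jointly, the
number $p$ of angles can exceed the number $n$ of independent
observations.  Small samples also occur in mixture modelling
\citep{Mardia12}, where a component may be supported by only a few
points.

A standard model for such data is the multivariate von Mises
distribution $\MVM(\mu,\kappa,\Lambda)$ of \citet{Mardia08}.  Its
density on the torus $\T^p$ is $\e^{f(\theta)}/Z(\kappa,\Lambda)$, where
\begin{equation*}
  f(\theta)=\kappa^\top c(\theta)+\frac12 s(\theta)^\top\Lambda s(\theta),
  \quad c_i(\theta)=\cos(\theta_i-\mu_i),
  \quad s_i(\theta)=\sin(\theta_i-\mu_i).
\end{equation*}
Here $\mu\in\T^p$, $\kappa\in[0,\infty)^p$, and $\Lambda=(\lambda_{ij})$
is a symmetric matrix with zero diagonal.  Like the normal distribution,
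the model has $p(p+3)/2$ parameters.  \citet{MaVo14} proved that the
density is unimodal if $P=\diag(\kappa)-\Lambda$ is positive definite.
They also showed that the modes can otherwise be numerous: already for
$p=3$ there can be six of them, or a whole closed curve.  This matters
for fitting the model, because the likelihood is unbounded as soon as a
global mode can be placed on every observation.

The smallest sample size for which the maximum likelihood estimator
(MLE) exists almost surely is called the maximum likelihood threshold of
a model.  It equals $p+1$ for the normal distribution, and has been
studied in depth for Gaussian graphical models
\citep[see \textit{e.g.}][]{Buhl93,Uhler12,Bernstein24}.  General
existence criteria for exponential families are given by \citet{BN78},
\citet{BoBo00} and \citet{BoBoSk22}, but these do not by themselves give
a sample size.  For the multivariate von Mises distribution we know of
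no earlier result on the threshold, and the analogy with the normal
distribution suggests that it should be close to $p$.  Our main result,
theorem~\ref{T:main}, shows that this is far from true.  For $p\geq18$,
the MLE exists for almost every sample if and only if
\begin{equation*}
  n(n+1)>4p \quad\mbox{($\mu$ unknown)},
  \qquad\quad
  n(n+1)>2p \quad\mbox{($\mu$ known)}.
\end{equation*}
No sparsity, sign constraint or penalty is imposed on $\Lambda$.  The
closest earlier result known to us is that of \citet{BlSi19}, who found
a threshold of square root order for Gaussian models on complete
bipartite graphs.  There the effect is caused by the missing edges,
while here all interactions are present.

The reason for the small threshold is explained in
section~\ref{S:modes}: $n$ global modes satisfy $n(n+1)/2-1$ equations
in which $\Lambda$ does not appear, so that only $\kappa$ and $\mu$ are
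available to solve them.  In sections \ref{S:exist}
and~\ref{S:nonexist} we prove that this count is exact.  The last two
sections concern random samples.  In section~\ref{S:high} we show that
for high concentration the order $\sqrt p$ is needed for typical
samples, and not just for exceptional ones.  Finally, in
section~\ref{S:low}, we show that for low concentration far fewer
observations are typically enough.


\section{Modes and Likelihood}
\label{S:modes}

In this section we reduce the existence of the MLE to a question about
modes, and derive the equations which the modes must satisfy.  We call a
sample $\theta^1,\ldots,\theta^n\in\T^p$ \emph{degenerate} if there are
parameters with $(\kappa,\Lambda)\neq0$ such that every $\theta^a$ is a
global maximum of $f$.  If the mean is known, only the given value of
$\mu$ is allowed here.  The following lemma is the standard criterion
cited above, adapted to include the parameter $\mu$.

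\begin{lemma}\label{L:crit}
  If the sample is degenerate, the likelihood is unbounded.  Otherwise
  the MLE exists, and for known $\mu$ it is unique.
\end{lemma}

\begin{proof}
  Let $(\kappa,\Lambda)$ have norm $1$ and let $\tau\geq0$.  The
  log-likelihood at $(\mu,\tau\kappa,\tau\Lambda)$ is
  \begin{equation*}
    -\tau\sum_{a=1}^n\bigl(\max f-f(\theta^a)\bigr)
    -n\log\int_{\T^p}\e^{\tau(f(\theta)-\max f)}\,d\theta.
  \end{equation*}
  For a degenerate sample we can make the sum vanish.  Since $f$ is
  analytic and non-constant, the integral tends to $0$ as
  $\tau\to\infty$, and the likelihood is unbounded.  Otherwise, by
  compactness, the sum is bounded below by a positive constant.  The
  functions $f$ are uniformly Lipschitz, so the integral is at least a
  constant times $(1+\tau)^{-p}$.  Thus the log-likelihood tends to
  $-\infty$ uniformly as $\tau\to\infty$, and attains its maximum.  For
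  fixed $\mu$ it is strictly concave, since the functions $1$, $c_i$ and
  $s_is_j$, $i<j$, are linearly independent.
\end{proof}

We use $i,j$ to index coordinates and $a,b,d$ to index observations.
Let $X$ be the $p\times n$ matrix with entries
$X_{ia}=\theta^a_i-\mu_i\in(-\pi,\pi]$ and rows $X_i$, and let
$\Omega=(-\pi/2,\pi/2)^n$.  Assume for the moment that all rows lie in
$\Omega$.  Write $K=\diag(\kappa)$ and, entry by entry, $S=\sin X$ and
$T=\tan X$.  Since $\partial_if=-\kappa_is_i+c_i(\Lambda s)_i$, the
observations are critical points of $f$ if and only if
\begin{equation}\label{eq:crit}
  \Lambda S=KT.
\end{equation}
In this case $S^\top KT=S^\top\Lambda S$ is symmetric, and substituting
\eqref{eq:crit} into $f$ gives
\begin{equation}\label{eq:height}
  f(\theta^a)=\frac12\sum_i\kappa_i\Bigl(\cos X_{ia}+\frac1{\cos X_{ia}}\Bigr).
\end{equation}

To combine these two facts, for $x\in\Omega$ we write $s_a=\sin x_a$,
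$c_a=\cos x_a$, $t_a=\tan x_a$ and $g_a=c_a+1/c_a$, and define
\begin{equation*}
  w(x)=\bigl(st^\top-ts^\top,\,[g]\bigr).
\end{equation*}
Here $[g]$ is the class of $g$ modulo multiples of $\one=(1,\ldots,1)$.
The function $w$ takes values in the direct sum $W$ of the antisymmetric
$n\times n$ matrices and $\R^n/\R\one$.  This space has dimension
\begin{equation*}
  N=\frac{n(n+1)}2-1.
\end{equation*}
The equation
\begin{equation}\label{eq:balance}
  \sum_i\kappa_i\,w(X_i)=0
\end{equation}
states exactly that $S^\top KT$ is symmetric and that the right-hand
side of~\eqref{eq:height} does not depend on $a$.

We say that a sample is in \emph{general position} if no two
observations agree modulo $\pi$ in any coordinate.  Almost every sample
has this property.

\begin{lemma}\label{L:balance}
  Let $n\geq3$.  Assume that the sample is in general position and is
  degenerate with parameters $(\mu,\kappa,\Lambda)$.  Then
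  $I=\{i:\kappa_i>0\}$ is non-empty, $X_i\in\Omega$ for all $i\in I$,
  and \eqref{eq:balance} holds with the sum taken over $I$.
\end{lemma}

\begin{proof}
  As a function of $\theta_i$ alone, $f$ equals $\kappa_ic_i+h_is_i$
  plus a constant, where $h_i=(\Lambda s)_i$.  If $\kappa_i>0$, every
  maximum therefore has $c_i>0$.

  Now let $\kappa_i=0$ and $j\neq i$.  Each of $c_i$ and $c_j$ vanishes
  for at most one observation, so there is an observation with
  $c_ic_j\neq0$.  At this point $\partial_if=c_ih_i=0$, and hence
  $\partial_{ii}f=-s_ih_i=0$.  Since the Hessian is negative
  semi-definite, its whole $i$th row vanishes, and so
  $c_i\lambda_{ij}c_j=0$.  Consequently $\lambda_{ij}=0$, and $f$
  depends only on the coordinates in $I$.  The claim follows by applying
  \eqref{eq:crit} and~\eqref{eq:height} to these coordinates.
\end{proof}

For later use we note a converse to the symmetry condition.  Let $S$ and
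$Y$ be $p\times n$ matrices such that $S$ has rank $n$ and $S^\top Y$ is
symmetric, and let $S^+=(S^\top S)^{-1}S^\top$.  Then
\begin{equation}\label{eq:M}
  M=YS^++(YS^+)^\top-(S^+)^\top S^\top YS^+
\end{equation}
is symmetric and satisfies $MS=Y$.


\section{Existence}
\label{S:exist}

In this section we show that, for almost every sample,
\eqref{eq:balance} has no solution when there are fewer unknowns than
equations.  The difficulty is that $\mu$ enters non-linearly, and could
be chosen to make the equations dependent.

In the coordinates $s_a$ on $\Omega$, the sets and maps whose dimensions
we consider are semi-algebraic.  We use the following standard facts
\citep[chapters 2 and~9]{BCR98}.  A semi-algebraic set is a finite union
of smooth manifolds.  The points over which a semi-algebraic map has a
fibre of dimension at most $k$ form a semi-algebraic set.  If all fibres
have dimension at most $k$, the dimension of the domain exceeds that of
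the image by at most $k$.

Let $\CL$ be the space of $n\times n$ matrices $L$ with $\tr L=0$ and
$L_{ab}=-L_{ba}$ for $a\neq b$.  We identify $\CL$ with the dual of $W$,
so that the value of $L$ on $w(x)$ is
\begin{equation*}
  F_L(x)=\sum_{a\neq b}L_{ab}\,t_as_b+\sum_aL_{aa}\,g_a.
\end{equation*}
Denote the rows of $L$ by $L_a$.  Using $\partial_ag_a=s_a^3/c_a^2$ we
find
\begin{equation}\label{eq:gradF}
  \partial_aF_L(x)=c_a^{-2}\,L_a\cdot y_a(x),
  \qquad\mbox{where } y_a(x)=s-c_a^3\,t\in\R^n.
\end{equation}
The $a$th component of $y_a$ is $s_a^3$, and determines $x_a$.  For
$\alpha>0$ the function $\sin\xi-\alpha\tan\xi$ takes each value at most
three times on $(-\pi/2,\pi/2)$.  Thus $y_a$ has finite fibres.  In
particular, for $u\neq0$ the set $\{u\cdot y_a=0\}$ has dimension at
most $n-1$, and $F_L$ is non-constant for every $L\neq0$.

\begin{proposition}\label{P:known}
  If $q\leq N$, the vectors $w(X_1),\ldots,w(X_q)$ are linearly
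  independent for almost every $X\in\Omega^q$.  Consequently, if $\mu$
  is known, $n\geq3$ and $p\leq N$, almost no sample is degenerate.
\end{proposition}

\begin{proof}
  Given $X_1,\ldots,X_{i-1}$ with $i\leq N$, there is an $L\neq0$ such
  that $F_L$ vanishes at these points.  Since $F_L$ is analytic and
  non-constant, $F_L(X_i)\neq0$ for almost every $X_i$.  The first
  statement follows by induction, and the second one from
  lemma~\ref{L:balance}.
\end{proof}

For unknown $\mu$ we need to understand the critical points of $F_L$.

\begin{lemma}\label{L:tworows}
  For every non-zero $L\in\CL$ there are $a\neq b$ such that the set
  \begin{equation*}
    \bigl\{x\in\Omega: L_a\cdot y_a(x)=L_b\cdot y_b(x)=0\bigr\}
  \end{equation*}
  has dimension at most $n-2$ or is contained in $\{c_a=c_b\}$.
\end{lemma}

\begin{proof}
  Assume first that $L_{ab}\neq0$ and $L_{ad}\neq0$ for distinct
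  $a,b,d$, and suppose that the set has dimension $n-1$.  Given the
  other variables, the first equation leaves finitely many values for
  $x_d$.  Thus the projection of the set which forgets $x_d$ contains an
  open set.  It follows that $L_{bd}\neq0$, since otherwise
  $L_b\cdot y_b$ would vanish on an open subset of $\Omega$.  Let
  $u=L_a/L_{ad}$, $v=L_b/L_{bd}$, $\alpha=c_a^3$, $\beta=c_b^3$ and
  \begin{equation*}
    A=\sum_{l\neq d}u_l(s_l-\alpha t_l),\qquad
    B=\sum_{l\neq d}v_l(s_l-\beta t_l).
  \end{equation*}
  The two equations read $s_d-\alpha t_d=-A$ and $s_d-\beta t_d=-B$.
  Solving for $s_d$ and $t_d$, and using $(1-s_d^2)(1+t_d^2)=1$, we get
  \begin{equation*}
    \bigl((\alpha-\beta)^2-(\beta A-\alpha B)^2\bigr)
    \bigl((\alpha-\beta)^2+(A-B)^2\bigr)=(\alpha-\beta)^4.
  \end{equation*}
  This identity holds on an open set and thus, by analyticity,
  everywhere.  Now let $x_b\uparrow\pi/2$.  Then $\beta\to0$,
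  $|A|\to\infty$, $\beta A\to0$ and
  $B\to B_0=v_b+\sum_{l\neq b,d}v_ls_l$.  The second factor tends to
  infinity, so the first one tends to $0$.  Hence $B_0^2=1$ for all
  values of $x_a$, which is impossible since $v_a\neq0$.

  In the remaining case, after reordering the indices, $L$ is block
  diagonal with blocks of size at most $2$.  If two blocks are non-zero,
  we take a non-zero row from each.  The two equations then involve
  disjoint sets of variables, and the dimension is at most $n-2$.
  Otherwise $L$ consists of a single block $\{a,b\}$ with
  $L_{bb}=-L_{aa}$, and the equations are
  \begin{equation*}
    L_{aa}s_a^3+L_{ab}(s_b-c_a^3t_b)=0,\qquad
    L_{aa}s_b^3+L_{ab}(s_a-c_b^3t_a)=0.
  \end{equation*}
  The determinant of this linear system must vanish.  It equals
  \begin{equation*}
    s_a^3(s_a-c_b^3t_a)-s_b^3(s_b-c_a^3t_b)
    =\frac{(c_a-c_b)^3(c_a+c_b)(1+c_ac_b)}{c_ac_b},
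  \end{equation*}
  and so $c_a=c_b$.
\end{proof}

\begin{proposition}\label{P:unknown}
  If $\mu$ is unknown, $n\geq9$ and $2p\leq N$, almost no sample is
  degenerate.
\end{proposition}

\begin{proof}
  Let $1\leq q\leq p$.  Call a subset of $\Omega^q$ \emph{negligible} if
  it has dimension less than $q(n-1)$.  Adding arbitrary shifts
  $\mu_i\one$ to the $q$ rows turns a negligible set into a null set.
  By lemma~\ref{L:balance}, it therefore suffices to show that the set
  of all $X\in\Omega^q$ which are in general position and satisfy
  \eqref{eq:balance} for some $\kappa_1,\ldots,\kappa_q>0$ is
  negligible.

  The derivative of the left-hand side of~\eqref{eq:balance} with
  respect to $X$ has rank $r(X)=N-\dim\CL(X)$, where
  \begin{equation*}
    \CL(X)=\bigl\{L\in\CL: L_a\cdot y_a(X_i)=0\mbox{ for all $a$ and $i$}\bigr\}
  \end{equation*}
  by~\eqref{eq:gradF}.  We can assume $\sum_i\kappa_i=1$.  The solutions
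  $(X,\kappa)$ with $r(X)\geq2q$ then form a set of dimension at most
  $qn+(q-1)-2q<q(n-1)$.  It remains to show that the solutions with
  $r(X)<2q$ are negligible.

  \emph{Case 1: $q\leq2n-2$.}  Let $Y_a$ be the matrix with rows
  $y_a(X_1),\ldots,y_a(X_q)$.  Since $y_a$ has finite fibres, the set
  where $Y_a$ has rank $k$ has dimension at most $k(q+n-k)$.  It is
  negligible unless $q(n-k-1)\leq k(n-k)$.  For $k\leq n-2$ this
  inequality implies $q\leq2k$, and for $k\geq n-1$ we have $q\leq2k$ by
  assumption.  Thus, outside a negligible set, every $Y_a$ has rank at
  least $q/2$.

  Ignoring the trace condition, $L$ has $N+1$ free entries, indexed by
  the unordered pairs $\{a,b\}$ with $a=b$ allowed.  We order the pairs
  by $a+b$, breaking ties arbitrarily.  For each $a$, choose a basis of
  the row space of $Y_a$ whose elements have their last non-zero entries
  in different positions.  If this position is $b$ for the basis vector
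  $y$, the last unknown in the equation $L_a\cdot y=0$ is $\{a,b\}$.  We
  obtain at least $nq/2$ equations, and each pair is the last unknown of
  at most two of them.  Hence at least $nq/4$ of the equations are
  independent, and $r(X)\geq nq/4-1>2q-1$.

  \emph{Case 2: $q\geq2n-1$.}  If $r(X)<2q\leq N$, there is a non-zero
  $L\in\CL(X)$, and all rows of $X$ lie in the set from
  lemma~\ref{L:tworows}.  Given $a$ and $b$, this set depends only on
  the directions of $L_a$ and $L_b$, \textit{i.e.}\ on $2n-2$
  parameters.  The $X$ for which the first alternative of the lemma
  applies therefore lie in a set of dimension at most
  $q(n-2)+2n-2<q(n-1)$.

  Under the second alternative, general position gives $X_{ib}=-X_{ia}$
  for all $i$.  Thus $X$ is determined by the $q\times(n-1)$ matrix
  obtained by deleting column $b$.  This matrix satisfies
  \eqref{eq:balance} for sample size $n-1$, where the dimension of $W$
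  is $N-n\geq N/2\geq q$.  By proposition~\ref{P:known} it lies in a
  semi-algebraic null set, which has dimension less than $q(n-1)$.  This
  completes the proof.
\end{proof}


\section{Non-Existence}
\label{S:nonexist}

In this section we construct an open set of degenerate samples as soon
as the number of unknowns in~\eqref{eq:balance} allows it.  We first
find a region where every solution of~\eqref{eq:balance} consists of
\emph{global} maxima, and then a solution in this region which survives
perturbation of the data.

Throughout the construction we assume $n\geq5$ and $p\geq2n+2$.  Let
$e_1,\ldots,e_n$ be the standard basis of $\R^n$.  Let $V$ be a
$p\times n$ matrix whose rows $V_i$ are taken from the $n+1$ sign
vectors $\one,\one-2e_1,\ldots,\one-2e_n$, such that each of these occurs
at least twice and $V_i=\one-2e_i$ for $i<n$.  The matrix $V$ has rank
$n$, and its distinct rows satisfy
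\begin{equation}\label{eq:circuit}
  \sum_{a=1}^n(\one-2e_a)=(n-2)\one.
\end{equation}
Let $Q$ be the orthogonal projection onto $\ker V^\top$.  Since every row
of $V$ is repeated, we have $Q_{ii}>0$.  We put $\rho=\pi/3$,
$X^0=\rho V$ and $\kappa^0_i=Q_{ii}/2$.  Note that $w(X^0_i)=0$ for
all~$i$.

\begin{lemma}\label{L:realise}
  There is an open neighbourhood $\CU$ of $(X^0,\kappa^0)$ such that,
  whenever $(X,\kappa)\in\CU$ satisfies~\eqref{eq:balance}, the columns
  of $X$ are global maxima of the $\MVM(0,\kappa,\Lambda)$ density for
  some $\Lambda$.
\end{lemma}

\begin{proof}
  For the parameters $\kappa^0$ and
  $\Lambda^0=\diag(Q_{11},\ldots,Q_{pp})-Q$, completing the square gives
  \begin{equation*}
    f^0(\theta)=\mathrm{const}
    -\frac12\sum_iQ_{ii}\Bigl(c_i(\theta)-\frac12\Bigr)^2
    -\frac12s(\theta)^\top Qs(\theta).
  \end{equation*}
  The global maxima are the points $\rho\xi$, where $\xi$ is a sign
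  vector in the column space of $V$, and the Hessian is negative
  definite there.  Such a $\xi$ takes values $\xi_0,\xi_1,\ldots,\xi_n$
  on the $n+1$ types of rows, with $\xi_1+\cdots+\xi_n=(n-2)\xi_0$
  by~\eqref{eq:circuit}.  Hence exactly one $\xi_a$ differs from
  $\xi_0$.  The global maxima of $f^0$ are therefore the columns of
  $\pm X^0$.

  Next we show that, for $S$ near $\sin X^0=V\sin\rho$, the linear map
  $\Lambda\mapsto\Lambda S$ sends the symmetric matrices with zero
  diagonal \emph{onto} $\{Y:S^\top Y\mbox{ is symmetric}\}$.  The latter
  space has constant dimension, so it suffices to consider $S=V$.  Let
  $Y$ be orthogonal to the image.  Then $D=YV^\top+VY^\top$ is diagonal,
  and $\xi^\top D\xi'=0$ for all $\xi,\xi'\in\ker V^\top$.  Given $i$,
  let $\xi$ be the relation between row $i$ and a copy of it, and let
  $\xi'$ be the relation~\eqref{eq:circuit}, with row $i$ representing
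  its type.  The supports meet only in $i$, and so $D_{ii}=0$.  Thus
  $D=0$, and $Y$ is orthogonal to $MV$ for \emph{all} symmetric $M$.  The
  claim now follows from~\eqref{eq:M}.  Since the rank of the map is
  locally constant, its pseudo-inverse is locally bounded.

  Let $(X,\kappa)$ be a solution of~\eqref{eq:balance} close to
  $(X^0,\kappa^0)$.  Then $Y=KT-\Lambda^0S$ is small and $S^\top Y$ is
  symmetric, so \eqref{eq:crit} has a solution $\Lambda$ close to
  $\Lambda^0$.  The columns of $\pm X$ are critical points of the
  resulting function $f$, and have equal heights by~\eqref{eq:height}.
  Since $f$ is $C^2$-close to $f^0$, it is strictly concave on fixed
  small balls around the columns of $\pm X^0$, and attains its maximum
  in one of these balls.  Thus the columns of $X$ are global maxima.
\end{proof}

Let $w'=\sum_a\partial_aw$ be the derivative of $w$ in direction $\one$.
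The derivatives of~\eqref{eq:balance} with respect to $\kappa_i$ and
$\mu_i$ are $w(X_i)$ and $-\kappa_iw'(X_i)$, and we want these vectors to
span $W$.  At the threshold we can afford no linear relation between
them other than~\eqref{eq:balance} itself.  The next lemma achieves this
for the first $n-1$ rows, and the one after it allows us to add the
remaining rows.

\begin{lemma}\label{L:base}
  The map $G(X_1,\ldots,X_{n-1})=\sum_{i<n}\kappa^0_iw(X_i)$ is a
  submersion at $(X^0_i)_{i<n}$.  Arbitrarily close to this point it has
  a zero at which the vectors $w(X_i)$, $i<n$, have rank $n-2$, and the
  vectors $w(X_i),w'(X_i)$, $i<n$, have rank $2n-3$.
\end{lemma}

\begin{proof}
  We change coordinates on $W$ and write $w=(\omega,[g])$, where
  \begin{equation*}
    \omega_{ab}=s_at_b-t_as_b+g_b-g_a
    =\Bigl(\frac1{c_b}-\frac1{c_a}\Bigr)\bigl(1-\cos(x_a+x_b)\bigr).
  \end{equation*}
  For $z\in\R^n$, let $D_i(z)$ be the antisymmetric matrix whose entry
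  $(a,b)$ is $z_b-z_a$ if $i\notin\{a,b\}$, and $0$ otherwise.  Let
  $\chi=\sin^3\rho/\cos^2\rho$ and denote the entrywise product by
  $\circ$.  For $i<n$ and $x=X^0_i+\eta z+O(\eta^2)$ we find
  \begin{equation}\label{eq:expand}
    \begin{split}
      w(x)&=\eta\chi\bigl(2D_i(z),[V_i\circ z]\bigr)+O(\eta^2),\\
      w'(x)&=\chi\bigl(0,[V_i]\bigr)+O(\eta).
    \end{split}
  \end{equation}

  The classes $[V_i]$, $i<n$, form a basis of $\R^n/\R\one$, and
  $D_i(\one)=0$.  Thus $G$ is a submersion if the matrices $D_i(z)$ span
  the antisymmetric matrices.  Let $A$ be antisymmetric and orthogonal
  to all of them, with row sums $r_a$.  Then $A_{ai}=r_a$ for all $i<n$
  and $a\neq i$.  For distinct $a,i<n$ this gives $r_a=-r_i$.  Since
  $n-1\geq3$, we get $r_a=0$ and $A_{ai}=0$ for all $a,i<n$, and then
  $A_{an}=r_a=0$.  Hence $A=0$, as required.

  Let $J$ be a symmetric $(n-1)\times(n-1)$ matrix with zero diagonal,
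  zero row sums and non-zero off-diagonal entries.  Since $n-1\geq4$, we
  can take a generic linear combination of the symmetric parts of
  $(e_a-e_{a'})(e_b-e_{b'})^\top$ with $a,a',b,b'$ distinct.  Let
  $J_i\in\R^n$ be row $i$ of $J$, extended by a zero.  For
  $\beta\in\R^{n-1}$ and $u=J\beta$, the matrix $\sum_i\beta_iD_i(J_i)$
  has entries
  \begin{equation*}
    -u_a\quad\mbox{at }(a,n),\qquad
    u_b-u_a+(\beta_b-\beta_a)J_{ab}\quad\mbox{at }(a,b),
  \end{equation*}
  where $a,b<n$.  It vanishes if and only if $\beta$ is constant.  Thus
  the matrices $D_i(J_i)$ have sum $0$ and span a space of dimension
  $n-2$.

  Put $z_i=(J_i+m_i\one)/\kappa^0_i$, where the numbers $m_i$ are chosen
  such that $\sum_i\kappa^0_i[V_i\circ z_i]=0$.  Then $(z_i)$ lies in the
  kernel of the derivative of $G$, and so $G$ has a curve of zeros
  $X_i=X^0_i+\eta z_i+O(\eta^2)$.  We divide the $\omega$-component of
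  all vectors by $\eta$, which does not change ranks, and let
  $\eta\to0$.  By~\eqref{eq:expand}, $w(X_i)$ converges to
  $(2\chi D_i(z_i),0)$, while $w'(X_i)$ stays bounded and its second
  component converges to $\chi[V_i]$.  For small $\eta\neq0$ the two
  ranks are therefore at least $n-2$ and $(n-2)+(n-1)$.  They cannot be
  larger, since $G=0$.
\end{proof}

\begin{lemma}\label{L:greedy}
  Let $U$ be a proper subspace of $W$.  For almost every $x\in\Omega$ we
  have $w(x)\notin U$ and, if $U$ has codimension at least $2$, the
  vectors $w(x)$ and $w'(x)$ are linearly independent modulo $U$.
\end{lemma}

\begin{proof}
  The first statement holds since $F_L$ is analytic and non-constant for
  $L\neq0$.  For the second, let $L,M\in\CL$ be linearly independent and
  vanish on $U$.  It suffices to show that $F_LF_M'-F_MF_L'$ is not
  identically zero.  If it were, $F_M/F_L$ would be constant in
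  direction $\one$, so that
  $F_L(x)F_M(x+m\one)=F_M(x)F_L(x+m\one)$ as meromorphic functions.
  Multiplying by $\cos(x_a+m)$ and letting $m\to\pi/2-x_a$ gives
  \begin{equation}\label{eq:res}
    F_L(x)\sum_lM_{al}\cos(x_l-x_a)=F_M(x)\sum_lL_{al}\cos(x_l-x_a)
  \end{equation}
  for every $a$.  If $L$ and $M$ are both diagonal, this makes $F_L$ and
  $F_M$ proportional, which is impossible.

  Otherwise, after a change of basis in the span of $L$ and $M$, we have
  $L_{ab}\neq0$ and $M_{ab}=0$ for some $a\neq b$.  Let
  $x_b=\mathrm{i}\tau$ with $\tau\to\infty$, keeping the other variables
  real and fixed.  The left-hand side of~\eqref{eq:res} is $O(\e^\tau)$
  and the sum on the right-hand side is of exact order $\e^\tau$.  Hence
  \begin{equation*}
    F_M(x)=M_{bb}\cosh\tau+\mathrm{i}\sinh\tau\sum_{d\neq b}M_{db}t_d+O(1)
  \end{equation*}
  stays bounded.  Since this holds for all values of the $t_d$, row $b$
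  of $M$ is zero.  But then \eqref{eq:res}, with $b$ in place of $a$,
  has a vanishing left-hand side, while the right-hand side is not
  identically zero because $L_{ba}\neq0$.
\end{proof}

\begin{proposition}\label{P:open}
  Let $n\geq5$ and $p\geq2n+2$.  Assume $p>N$ if $\mu$ is known, and
  $2p>N$ if $\mu$ is unknown.  Then there is a non-empty open set of
  degenerate samples.
\end{proposition}

\begin{proof}
  We first consider unknown $\mu$.  Let $X^*=(X_i)_{i<n}$ be a zero of
  $G$ from lemma~\ref{L:base}, close to $(X^0_i)_{i<n}$.  Since $G$ is a
  submersion there, it has an analytic right inverse $\Psi$ on a ball
  around $0$, with $\Psi(0)=X^*$.  Using lemma~\ref{L:greedy}, we choose
  $X_n,\ldots,X_p$ one after the other, with $X_i$ close to $X^0_i$,
  such that the vectors $w(X_i),w'(X_i)$, $i\leq p$, have rank
  \begin{equation*}
    \min\bigl(N,\,2n-3+2(p-n+1)\bigr)=\min(N,2p-1)=N.
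  \end{equation*}
  Since $w(X^0_i)=0$, the vector $v=\sum_{i\geq n}\kappa^0_iw(X_i)$ can
  be made as small as we like.

  For $\tau\in[0,1]$, replace the first $n-1$ rows by $\Psi(-\tau v)$,
  and put $\kappa_i=\kappa^0_i$ for $i<n$ and $\kappa_i=\tau\kappa^0_i$
  for $i\geq n$.  This gives a solution of~\eqref{eq:balance} which is
  analytic in $\tau$.  The rank is $N$ for $\tau=0$, and hence for all
  but finitely many $\tau$.  Taking $\tau$ close to $1$, we obtain a
  solution $(X,\kappa)\in\CU$ where the vectors $w(X_i),w'(X_i)$
  span~$W$.

  By the implicit function theorem, for every data matrix $\Theta$ near
  $X$ there are $\tilde\kappa$ near $\kappa$ and $\mu$ near $0$ with
  $\sum_i\tilde\kappa_iw(\Theta_i-\mu_i\one)=0$.  By
  lemma~\ref{L:realise}, all these samples are degenerate.

  If $\mu$ is known, we can assume $\mu=0$.  We apply the same argument
  to the vectors $w(X_i)$ alone, which reach rank $\min(N,p-1)=N$, and
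  vary only $\kappa$ in the last step.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{T:main}
  Let $p\geq18$ and $n\geq1$.
  \begin{enumerate}
  \item The MLE of $(\mu,\kappa,\Lambda)$ exists for almost every sample
    of size $n$ in $\T^p$ if and only if $n(n+1)>4p$.
  \item If $\mu$ is known, the MLE of $(\kappa,\Lambda)$ exists, and is
    unique, for almost every sample if and only if $n(n+1)>2p$.
  \end{enumerate}
  When the respective condition fails, the likelihood is unbounded for a
  non-empty open set of samples.
\end{theorem}

\begin{proof}
  The two conditions are equivalent to $2p\leq N$ and $p\leq N$, and
  imply $n\geq9$ and $n\geq6$, respectively.  Existence follows from
  propositions \ref{P:unknown} and~\ref{P:known} and
  lemma~\ref{L:crit}.

  For the converse, note that every subsample of a degenerate sample is
  degenerate.  Since $p\geq18$, we can therefore increase $n$ if
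  necessary and assume $n\geq8$ in the first case and $n\geq5$ in the
  second.  Failure of the condition then implies $p\geq2n+2$, and
  proposition~\ref{P:open} applies.
\end{proof}

For $p<18$, proposition~\ref{P:unknown} shows that nine observations are
enough, but we have not determined the exact threshold.  The following
examples compare the theorem with other estimators and other models.

\medskip

\noindent
\textbf{Example~1} (other estimators).
For $p=1000$ the model has $501\,500$ parameters.  The threshold is
$63$, or $45$ if the mean is known, compared to $1001$ for the normal
distribution.  The pseudo-likelihood \citep{Mardia08} and the score
matching criterion \citep{MaKeLa16} depend on $\Lambda$ only through
$\Lambda S$.  If $p(p-1)/2>np$, the map $\Lambda\mapsto\Lambda S$ has a
non-trivial kernel.  Thus, even for known $\mu$, neither method
determines $\Lambda$ when $n<500$.

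\medskip

\noindent
\textbf{Example~2} (cosine interactions).
For any sample with $2n<p$ there is a non-zero $\beta\in\R^p$ with
$\sum_j\beta_j\exp(\mathrm{i}\theta^a_j)=0$ for all $a$.  The
observations are then global maxima of
$-\sum_{j,l}\beta_j\beta_l\cos(\theta_j-\theta_l)$.  Models which allow
arbitrary cosine interactions, such as the torus graphs of
\citet{Klein20}, therefore have a threshold of at least $p/2$.

\medskip

\noindent
\textbf{Example~3} (the unimodality constraint).
We have
\begin{equation}\label{eq:square}
  f(\theta)=\sum_i\kappa_i-\frac12\sum_i\kappa_i\bigl(1-c_i(\theta)\bigr)^2
  -\frac12s(\theta)^\top Ps(\theta).
\end{equation}
If $P\neq0$ is positive semi-definite, some $\kappa_i$ is positive, and
all global maxima have $\theta_i=\mu_i$.  The proof of
lemma~\ref{L:crit} applies to any closed cone of parameters.  Thus, over
the closure of the region of \citet{MaVo14}, the MLE exists as soon as
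two observations differ in every coordinate.


\section{High Concentration}
\label{S:high}

The degenerate samples constructed above are very special.  In this
section we show that, for independent and highly concentrated angles,
most samples are degenerate once $p$ exceeds a constant multiple of
$n^2$.  In the limit of high concentration the rescaled data are normal
and, by~\eqref{eq:square}, the modes are governed by a quartic form.

In this section $X$ denotes a $p\times n$ matrix with independent
standard normal entries, $\gamma$ is the standard normal distribution on
$\R^n$, and $\|\cdot\|$ is the norm of $L^2(\gamma)$.  The letter $C$
stands for universal constants.  For $\alpha\in\R^n$ let
$d(\alpha)=|v|^2+|v|^4$, where $|v|$ is the distance from $\alpha$ to
$\{\pm e_1,\ldots,\pm e_n\}$.  We call a random vector $\alpha$
\emph{admissible} if $\E\alpha\alpha^\top=I_n/n$ and
$\E|\alpha|^4<\infty$, and then put
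\begin{equation*}
  h(x)=\frac1n\sum_ax_a^4-\E(\alpha\cdot x)^4,\qquad \Delta=\E\,d(\alpha).
\end{equation*}
The proof of the following lemma uses Maurey's sampling argument, in the
same way as the margin bounds of \citet{Schapire98}.

\begin{lemma}\label{L:random}
  There are universal constants $C_0\geq3$ and $\delta>0$ such that
  $\Delta\leq C_0\sqrt n\,\|h\|$ for every admissible $\alpha$, and such
  that for $p\geq C_0n^2$ the following holds with probability at least
  $1-3\e^{-n}$:
  \begin{equation}\label{eq:good}
    \#\bigl\{i:h(X_i)\leq-\delta\|h\|\bigr\}>n
    \quad\mbox{for every admissible $\alpha$.}
  \end{equation}
\end{lemma}

\begin{proof}
  Let $H(x)=\sum_a(x_a^4-6x_a^2+3)$, so that $\|H\|^2=24n$.  Since
  $\E|\alpha|^2=1$, we have
  \begin{equation*}
    \int h\,d\gamma=-3\,\E\bigl(|\alpha|^2-1\bigr)^2,\qquad
    \int hH\,d\gamma=24\Bigl(1-\E\sum_a\alpha_a^4\Bigr).
  \end{equation*}
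  Hence the expectation of
  $(|\alpha|^2-1)^2+|\alpha|^4-\sum_a\alpha_a^4$ is at most
  $C\sqrt n\,\|h\|$.  This expression is at least $d(\alpha)/C$.  For
  $|\alpha|\notin[1/2,2]$ this is clear from the first term.  Otherwise
  it follows from $|v|^2=(|\alpha|-1)^2+2(|\alpha|-|\alpha|_\infty)$ and
  $|\alpha|^4-\sum_a\alpha_a^4\geq|\alpha|^3(|\alpha|-|\alpha|_\infty)$.
  This proves the first claim.

  For~\eqref{eq:good} we can assume $h\neq0$, and hence $\Delta>0$.  We
  divide $h$ and $\Delta$ by $\|h\|$, so that $\|h\|=1$ and
  $\Delta\leq C\sqrt n$.  By Gaussian hypercontractivity
  \citep[chapter~5]{Janson97}, the $L^4$-norm of the quartic polynomial
  $h$ is at most $9$, and so its $L^1$-norm is at least $1/81$.  Since
  $\int h\,d\gamma\leq0$, the negative part of $h$ has integral at least
  $1/162$.  By the Cauchy--Schwarz inequality there is thus a universal
  $\delta>0$ with
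  \begin{equation}\label{eq:smallball}
    \gamma(h\leq-3\delta)\geq5\delta.
  \end{equation}

  We use two properties of $X$.  First, the operator norm of a
  $j\times n$ standard normal matrix exceeds $\sqrt j+\sqrt n+\tau$ with
  probability at most $\e^{-\tau^2/2}$ \citep[Theorem~II.13]{DaSz01}.
  We take $\tau^2=4j\log(\e p/j)$ and sum over all sets of $j\geq n$
  rows.  With probability at least $1-2\e^{-n}$, for all unit vectors $u$
  and all $j\geq n$, the $j$th largest of the numbers $|u\cdot X_i|$ is
  then at most $4\sqrt{\log(\e p/j)}$.  Consequently,
  \begin{equation}\label{eq:trim}
    \frac1p{\sum_i}'(u\cdot X_i)^8\leq C\quad\mbox{for all unit vectors $u$,}
  \end{equation}
  where the prime indicates that the $n$ largest terms are omitted.

  Secondly, let $k=mn$, where $m$ is a universal integer chosen below,
  and consider all polynomials of the form
  \begin{equation}\label{eq:family}
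    \tilde h(x)=\sum_{a,b}\beta_{ab}x_a^3x_b-\sum_{l=1}^k(u_l\cdot x)^4.
  \end{equation}
  They have degree $4$ in their $n^2+kn$ real parameters, so the sets
  $\{\tilde h\leq-2\delta\}$ form a class of VC dimension
  $D\leq C(n^2+kn)$ \citep{GoJe95}.  For such a class, the largest
  difference between empirical and true probabilities has expectation at
  most $C\sqrt{D/p}$ \citep[section~8.3]{Versh18}.  By the bounded
  differences inequality, if $C_0$ is large, this difference is at most
  $\delta$ with probability at least $1-\e^{-n}$.  We now fix an $X$ with
  both properties.

  Changing the sign of $\alpha$ where necessary, write $\alpha=e_A+v$,
  where $e_A$ is a nearest point of $\{\pm e_a\}$.  Then
  $(\alpha\cdot x)^4=x_A^4+4x_A^3(v\cdot x)+d(\alpha)R(x)$, where for
  $v\neq0$ and $u=v/|v|$ we have
  \begin{equation*}
    0\leq R(x)
    =\frac{(v\cdot x)^2\bigl(6x_A^2+4x_A(v\cdot x)+(v\cdot x)^2\bigr)}{d(\alpha)}
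    \leq C\bigl(x_A^4+(u\cdot x)^4\bigr).
  \end{equation*}
  Thus $h=h_1-\Delta\,\E^*R$, where $h_1$ is a linear combination of the
  monomials $x_a^3x_b$, and $\E^*$ refers to the law of $\alpha$
  reweighted by $d(\alpha)$.  We have $\|R\|\leq C$.  By~\eqref{eq:trim},
  setting at most $2n$ of the values $R(X_i)$ to zero gives numbers
  $R^\circ_i\leq R(X_i)$ with $\sum_i(R^\circ_i)^2\leq Cp$.

  Draw $k$ independent copies $R_1,\ldots,R_k$ from the reweighted law,
  and let
  \begin{equation*}
    \tilde h=h_1-\frac\Delta k\sum_{l=1}^kR_l,\qquad
    \zeta_i=\frac\Delta k\sum_{l=1}^kR^\circ_{l,i}-\Delta\,\E^*R^\circ_i.
  \end{equation*}
  Then $\tilde h$ has the form~\eqref{eq:family}, and
  $h(X_i)\leq\tilde h(X_i)+\zeta_i$ for all but $2nk$ indices $i$.  The
  expectation of $\|\tilde h-h\|^2+p^{-1}\sum_i\zeta_i^2$ is at most
  $C\Delta^2/k\leq C/m$.  We choose $m$ such that this is at most
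  $\delta^3$, and fix an outcome for which the same bound holds.

  By~\eqref{eq:smallball} and Chebyshev's inequality,
  $\gamma(\tilde h\leq-2\delta)\geq4\delta$.  Hence
  $\tilde h(X_i)\leq-2\delta$ for at least $3\delta p$ indices.  At most
  $\delta p$ indices have $\zeta_i>\delta$, and $2nk\leq\delta p$ if
  $C_0$ is large.  This leaves at least $\delta p>n$ indices with
  $h(X_i)\leq-\delta$.
\end{proof}

The next lemma turns \eqref{eq:good} into a von Mises density.  The
duality between the cones $\CQ$ and $\CD$ in its proof is the one used
for ellipsoid fitting by \citet{Saunderson12}.

\begin{lemma}\label{L:lift}
  Let $p\geq C_0n^2$.  For almost every $X$ satisfying~\eqref{eq:good},
  and all sufficiently small $\eps>0$, the columns of $\arcsin(\eps X)$
  form a sample which is degenerate with $\mu=0$.
\end{lemma}

\begin{proof}
  We first construct $\kappa$.  Let $\delta'=\delta/(2C_0\sqrt n)$.  The
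  vectors $(h(X_i)+\delta'\Delta)_{i\leq p}$, for admissible $\alpha$,
  form a convex set.  Each of them has more than $n$ entries which are at
  most $-\delta\|h\|/2$, and its length is bounded by $\|h\|$ times a
  constant depending on $X$.  Hence every non-zero element of the closed
  convex cone $\CC$ generated by these vectors has more than $n$
  negative entries.

  Let $\CQ$ be the cone of positive semi-definite matrices $Q$ with
  $QX=0$.  The dual cone of the set of their diagonals is
  \begin{equation*}
    \CD=\Bigl\{z\in\R^p:\sum_iz_i\xi_i^2\geq0\mbox{ for all }\xi\in\ker X^\top\Bigr\}.
  \end{equation*}
  Any $n+1$ rows of $X$ satisfy a linear relation, almost surely with
  all coefficients non-zero.  Thus elements of $\CD$ have at most $n$
  negative entries, and $\CC\cap\CD=\{0\}$.  If $\pm z\in\CD$, then
  $\sum_jz_j\xi_j\xi'_j=0$ for all $\xi,\xi'\in\ker X^\top$.  Since
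  $p\geq2n+1$, we can take two relations whose supports meet only in
  $i$, and so $z_i=0$.  Hence $\CD$ contains no line.

  Separating a compact convex base of $\CD$ from $\CC$, we find a vector
  $\kappa$ with $\kappa\cdot z\leq0$ on $\CC$ and $\kappa\cdot z>0$ on
  $\CD\setminus\{0\}$.  The second property puts $\kappa$ in the
  interior of the set of diagonals of $\CQ$.  A linear map sends the
  relative interior of a convex set onto that of its image.  Thus all
  $\kappa_i$ are positive, $\kappa$ is the diagonal of a matrix
  $Q\in\CQ$ whose kernel is exactly the column space of $X$, and nearby
  vectors are diagonals of nearby elements of $\CQ$.

  Let $\psi(\alpha)=\sum_i\kappa_i(\alpha\cdot X_i)^4$ and
  $\delta''=\delta'\sum_i\kappa_i$.  The first property of $\kappa$
  shows that the convex function
  \begin{equation*}
    \Gamma\mapsto\inf\bigl\{\E(\psi-\delta''d)(\alpha):
      \E\alpha\alpha^\top=\Gamma,\ \E|\alpha|^4<\infty\bigr\}
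  \end{equation*}
  takes the value $\bar\psi=n^{-1}\sum_a\psi(e_a)$ at $I_n/n$.  This
  point is interior to the domain, so the function has a symmetric
  subgradient $B$ there.  Using constant random vectors we get
  \begin{equation*}
    \psi(\alpha)-\alpha^\top B\alpha\geq\bar\psi-\frac1n\tr B+\delta''d(\alpha)
    \quad\mbox{for all $\alpha\in\R^n$.}
  \end{equation*}
  Averaging over $\alpha=e_1,\ldots,e_n$ shows that equality holds at
  each $e_a$.  Hence $\psi(\alpha)-\alpha^\top B\alpha$ has its global
  minima exactly at the points $\pm e_a$, with positive definite
  Hessian.  Since the gradient vanishes there,
  \begin{equation}\label{eq:B}
    B_{ab}=2\sum_i\kappa_iX_{ia}^3X_{ib},
  \end{equation}
  and the minimal value $-\sum_i\kappa_iX_{ia}^4$ does not depend on $a$.

  We now return to the torus.  As $\eps\to0$, the vector
  $\eps^{-4}w(\arcsin(\eps x))$ converges to
  \begin{equation*}
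    w_0(x)=\Bigl(\frac12\bigl(x_ax_b^3-x_a^3x_b\bigr)_{a,b},\
      \frac14\bigl[(x_a^4)_a\bigr]\Bigr),
  \end{equation*}
  and we have just shown that $\sum_i\kappa_iw_0(X_i)=0$.  No non-zero
  linear functional vanishes identically on $w_0$, and $p\geq N$, so the
  vectors $w_0(X_i)$ almost surely span $W$.  Thus there are
  $\kappa^\eps\to\kappa$ which solve~\eqref{eq:balance} for the angles
  $\arcsin(\eps X)$.

  Let $T_\eps$ be the matrix of tangents of these angles, let
  $K_\eps=\diag(\kappa^\eps)$ and
  $Y_\eps=\eps^{-3}K_\eps(T_\eps-\eps X)$.  Then $X^\top Y_\eps$ is
  symmetric, and the entries of $Y_\eps$ converge to
  $\kappa_iX_{ia}^3/2$.  Formula~\eqref{eq:M} gives symmetric matrices
  $M_\eps\to M$ with $M_\eps X=Y_\eps$, and $X^\top MX=B/4$
  by~\eqref{eq:B}.  Choose $Q_\eps\in\CQ$ with $Q_\eps\to Q$ such that
  \begin{equation*}
    \Lambda_\eps=K_\eps-Q_\eps+\eps^2M_\eps
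  \end{equation*}
  has zero diagonal.  Then \eqref{eq:crit} holds, and the observations
  and their negatives are critical points of $f$ with equal heights.

  It remains to show that they are global maxima.  All global maxima
  have positive cosines.  In this region, with $y=s(\theta)/\eps$,
  equation~\eqref{eq:square} gives
  $f=\sum_i\kappa^\eps_i-\eps^4\Phi_\eps(y)$, where
  \begin{equation*}
    \Phi_\eps(y)=\sum_i\kappa^\eps_i\,
      \frac{\bigl(1-\sqrt{1-\eps^2y_i^2}\bigr)^2}{2\eps^4}
    -\frac12y^\top M_\eps y+\frac1{2\eps^2}y^\top Q_\eps y.
  \end{equation*}
  The fraction in the sum is at least $y_i^4/8$, and converges to this
  function locally in $C^2$.  Since $\Phi_\eps(0)=0$, the minimisers of
  $\Phi_\eps$ stay bounded as $\eps\to0$, and their limit points lie in
  $\ker Q$.  For $y=X\alpha$ the last term vanishes, and the first two
  terms converge to $(\psi(\alpha)-\alpha^\top B\alpha)/8$.  The limit
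  points are therefore columns of $\pm X$.

  At such a column, the limiting Hessian of the first two terms is
  positive definite on $\ker Q$.  It becomes positive definite on $\R^p$
  when a large multiple of $Q$ is added.  For small $\eps$, the function
  $\Phi_\eps$ is thus strictly convex on fixed balls around the columns
  of $\pm X$, and attains its minimum in one of them.  The centres of
  the balls are critical points of equal height, and hence are global
  minima.  This completes the proof.
\end{proof}

\begin{theorem}\label{T:high}
  Let $n\geq2$ and $p\geq C_0n^2$, where $C_0$ is the universal constant
  from lemma~\ref{L:random}.  Consider $n$ independent observations from
  $\MVM(\mu,\kappa,0)$ with $\kappa=(k,\ldots,k)$.  Then, whether or not
  $\mu$ is known,
  \begin{equation*}
    \liminf_{k\to\infty}\ \Pr(\mbox{the likelihood is unbounded})\geq1-3\e^{-n}.
  \end{equation*}
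\end{theorem}

\begin{proof}
  Let $\eps=k^{-1/2}$.  As $k\to\infty$, the probability that all
  $c_i(\theta^a)$ are positive tends to $1$.  By Scheff\'e's lemma, the
  law of the matrix $(s_i(\theta^a)/\eps)$ converges in total variation
  to that of $X$.  The claim follows from lemmas \ref{L:random},
  \ref{L:lift} and~\ref{L:crit}, together with Fatou's lemma.
\end{proof}

Together with theorem~\ref{T:main}, this shows that for such data the
transition from existence to typical non-existence takes place between
$p=n^2/4$ and $p=C_0n^2$.  We do not know the best value of $C_0$.


\section{Low Concentration}
\label{S:low}

In this section we show that the assumption of high concentration in
theorem~\ref{T:high} cannot be dropped.  The reason is that, by
lemma~\ref{L:balance}, only coordinates in which the whole sample lies in
an open half circle can contribute to degeneracy.

\begin{proposition}
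  Assume $\kappa_i+\sum_j|\lambda_{ij}|\leq b$ for all $i$.  For
  $n\geq3$ independent observations from $\MVM(\mu,\kappa,\Lambda)$, the
  MLE of $(\mu,\kappa,\Lambda)$ exists with probability at least
  $1-4p\exp(-n\e^{-2b}/4)$.
\end{proposition}

\begin{proof}
  Divide the circle into four fixed quarters.  The conditional density
  of $\theta_i$, given the other angles, varies by a factor of at most
  $\e^{2b}$, and so each quarter has probability at least $\e^{-2b}/4$.
  With the stated probability, every quarter is visited in every
  coordinate.  Since an open half circle misses one of the quarters, no
  row $X_i$ can then lie in $\Omega$, whatever the value of $\mu$.  The
  claim follows from lemmas \ref{L:balance} and~\ref{L:crit}.
\end{proof}

Thus, for bounded $b$, a sample size of order $\log p$ is typically
sufficient.  The same order appears for product distributions on the
discrete cube in \citet{BoBoSk22}.


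\end{document}
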